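\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}_0}
\newcommand{\Prob}{\mathbb{P}_0}
\newcommand{\EG}{\mathbf{E}}
\newcommand{\PG}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Posterior Contraction at the Centre of a Gaussian Process Survival Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the survival model studied by Fern\'andez and Teh (2016), the hazard is a random constant times the sigmoid of a stationary Gaussian process, so that the prior is centred on the exponential distributions. We ask what the posterior does when the lifetimes really are exponential. For a fixed kernel of regularity $\alpha$, the theory of Gaussian priors suggests the rate $n^{-\alpha/(2\alpha+1)}$. We prove that the Hellinger distance from a posterior draw to the truth is instead asymptotic to $\log n/(4\sqrt{\lambda_0 s_* n})$, for every $\alpha>0$. Here $\lambda_0$ is the true hazard and, in the absence of covariates, $s_*$ is the integral of the kernel. The reason is that the Gaussian process escapes to infinity, where the sigmoid flattens it. To first order the error is a non-random downward bias of the hazard. Consequently, Hellinger credible balls eventually miss the truth, even after inflation by any constant. We also find the leading term of the log marginal likelihood, and show that no non-constant hazard coming from the RKHS of the prior is learned at a rate faster than $n^{-\alpha/(2\alpha+1)}$.
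\end{abstract}

\section{Introduction}
Let $T$ be a lifetime, observed together with a covariate $X\in[0,1]^d$. A common way of building a non-parametric prior for the law of $T$ is to perturb a parametric model which one believes to be roughly right. In \cite[Fern\'andez, Rivera and Teh (2016)]{FRT} this is done for the hazard function, by taking
\[
\lambda(t,x)=\Omega\,\sigma\Big(\eta_0(t)+\sum_{j=1}^d x_j\eta_j(t)\Big),
\]
where $\Omega$ is a positive random variable, $\sigma$ is the sigmoid function and the $\eta_j$ are centred stationary Gaussian processes. Given $\Omega$, the mean hazard is the constant $\Omega/2$, and in this sense the prior is centred on the exponential model. Posterior consistency on the whole half-line, in a metric of Kolmogorov type, is the subject of \cite[Fern\'andez and Teh (2016)]{FT}.

Both papers present the centring as an attraction of the model. Our aim is to find out what it achieves when the centre is correct, that is, when the true hazard is a constant $\lambda_0$. The obvious guess is that the posterior settles near $\Omega=2\lambda_0$ and $\eta=0$, at the rate allowed by the roughness of the paths. For the Ornstein--Uhlenbeck kernel, one of the two examples named in \cite{FT}, this rate is $n^{-1/4}$. Both parts of the guess are wrong. We prove that $\Omega$ converges to $\lambda_0$, that $\eta_0$ rises to a height of order $\log n$, and that the Hellinger error is an explicit constant times $\log n/\sqrt n$. The constant depends on the spectral densities only through their values at frequency zero. This speed comes with a failure of uncertainty quantification, since the spread of the posterior is negligible compared with its error.

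Contraction rates for Gaussian priors were obtained in \cite[van der Vaart and van Zanten (2008)]{vdVvZ08}. The work closest to our question is \cite[Castillo (2008)]{Castillo}, which gives lower bounds. In the white noise and density models treated there, the roughness of a fixed Gaussian prior limits the rate however smooth the truth is, and for regularity $\alpha$ the limit is $n^{-\alpha/(2\alpha+1)}$. That paper also raises the question of how the posterior mass is distributed between its upper and lower bounds. Nearly parametric rates are known for analytic processes, as in \cite[van der Vaart and van Zanten (2009)]{vdVvZ09}. Our kernels are rough and carry no hyperparameters, and the prior gives no mass to the exponential model.

The combination of a sigmoid link with a random ceiling comes from \cite[Adams, Murray and MacKay (2009)]{AMM}. Rates for such priors on Poisson intensities are given in \cite[Kirichenko and van Zanten (2015)]{KvZ}, \cite[Grant and Leslie (2019)]{GL} and \cite[Dolmeta and Giordano (2025)]{DG}. These are upper bounds over smoothness classes on compact domains. The proof in \cite{KvZ} represents the truth with a ceiling equal to twice its maximum, so the flat part of the link plays no role there. For the asymptotics of other priors on hazards, see \cite[De Blasi, Peccati and Pr\"unster (2009)]{DPP} and \cite[Castillo and van der Pas (2021)]{CvdP}.

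Non-parametric credible sets have been known to undercover since \cite[Cox (1993)]{Cox}. In conjugate Gaussian models, however, a fixed prior which is rougher than the truth gives conservative sets, \cite[Knapik, van der Vaart and van Zanten (2011)]{Knapik}. Here coverage fails for arbitrarily rough priors, at a constant truth on which the prior is centred. We know of no earlier work in which saturation of the link is shown to cause either this failure or the faster rate.

Section 2 describes the model and section 3 recalls the general results that we use. Section 4 fixes the metric and the assumptions. In section 5 we state the theorems and derive them from a few lemmas, which are proved in the appendix. Section 6 discusses the scope of the results.

\section{Model}
For a vector of functions $w=(w_0,\ldots,w_d)$ and $x\in[0,1]^d$, we put $x_0=1$ and write
\[
w(t,x)=\sum_{j=0}^d x_jw_j(t),\qquad |w(t)|=\sum_{j=0}^d|w_j(t)|.
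\]
A hazard $\lambda(t,x)$ has survival function $S(t,x)=\exp\{-\int_0^t\lambda(t',x)dt'\}$ and density $f=\lambda S$. The parameter is $\theta=(\Omega,\eta)$, and the prior $\Pi$ of \cite{FT} is
\begin{align}
\lambda_\theta(t,x)&=\Omega\,\sigma(\eta(t,x)),\qquad \sigma(y)=(1+e^{-y})^{-1},\label{model}\\
\Omega&\sim\nu,\qquad \eta_j\sim\mathcal{GP}(0,\kappa_j),\quad j=0,\ldots,d,\quad\text{all independent}.\nonumber
\end{align}
The kernels are stationary, and we regard the processes as defined on $\R$. Under our assumptions the density $f_\theta(\cdot,x)$ is almost surely proper for each $x$, by \cite[Proposition 1]{FRT}. We use the random design: the pairs $(T_i,X_i)$ are i.i.d., and $X_i$ has an arbitrary law $Q$ on $[0,1]^d$ which does not depend on $\theta$. The case $d=0$ is allowed.

\section{Posterior Contraction}
Let $f_0$ be the true conditional density, and let $\Prob$ and $\E$ refer to the true law of the data. The posterior is
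\[
\Pi_n(B)=\frac1{Z_n}\int_B\prod_{i=1}^n\frac{f_\theta}{f_0}(T_i,X_i)\,\Pi(d\theta),
\]
where the normalising constant $Z_n$ is the Bayes factor of the model against the true distribution. Lower bounds on rates usually come from the following result, which is also Lemma 1 of \cite{Castillo}.

\begin{theorem}[Ghosal and van der Vaart \cite{GvdV}]\label{thm:GvdV}
Let $\varepsilon_n\to0$ and $n\varepsilon_n^2\to\infty$. Let $A_n$ be the set of $\theta$ for which $\log(f_0/f_\theta)(T_1,X_1)$ has mean and variance at most $\varepsilon_n^2$ under $\Prob$. If $\Pi(B_n)/\Pi(A_n)=o(e^{-2n\varepsilon_n^2})$, then $\E\Pi_n(B_n)\to0$.
\end{theorem}

Let $\xi$ be a process with the prior law of $\eta$, and let $\PG$ and $\EG$ refer to $\xi$. Its RKHS $\HH$ is the direct sum of those of the $\kappa_j$, with norm $\|\cdot\|$. Besides the Cameron--Martin formula, we use three facts about measurable, convex and symmetric sets $B,B'$:
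\begin{align}
\PG(\xi\in w+B)&\ge e^{-\|w\|^2/2}\,\PG(\xi\in B),\qquad w\in\HH,\label{shift}\\
\PG(\xi\in B+\{w:\|w\|\le y\})&\ge\Phi\big(y+\Phi^{-1}(\PG(\xi\in B))\big),\qquad y\ge0,\label{borell}\\
\PG(\xi\in B\cap B')&\ge\PG(\xi\in B)\,\PG(\xi\in B').\label{gci}
\end{align}
Here $\Phi$ is the standard normal distribution function. For \eqref{shift} and Borell's inequality \eqref{borell}, see \cite[van der Vaart and van Zanten (2008)]{RKHS}. The correlation inequality \eqref{gci} is due to \cite[Royen (2014)]{Royen}. As in \cite{FT}, we apply it to uniform bounds on time intervals, to which it extends by finite-dimensional approximation.

\section{Framework}
\subsection{Notation}
We write $L=\log n$ and $\psi(z)=z-1-\log z$. The letters $c$ and $C$ denote positive constants which depend only on the prior and the true distribution, and which may change from line to line. Further dependence is shown by a subscript, as in $C_\gamma$. Inequalities are asserted for all sufficiently large $n$.

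\subsection{Metric for Survival Analysis}
We use the Hellinger distance, whose arguments may be densities or hazards:
\begin{equation}\label{hell}
h^2(\lambda,\lambda')=\iint(\sqrt f-\sqrt{f'})^2\,dt\,Q(dx)=\iint(\sqrt\lambda-\sqrt{\lambda'})^2\sqrt{SS'}\,dt\,Q(dx).
\end{equation}
The two expressions agree for proper densities, because $\frac12(\lambda+\lambda')\sqrt{SS'}$ is again a density. The distance $h$ dominates the metric over rectangles of \cite{FT}. The next lemma bounds it using only one of the two survival functions.

\begin{lemma}\label{lem:hell}
If $\lambda'\ge1/2$, then $h^2(\lambda,\lambda')\le12\iint(\lambda-\lambda')^2S'\,dt\,Q(dx)$.
\end{lemma}

\subsection{Assumptions}
Let $\hat\kappa_j(\omega)=\int e^{-i\omega t}\kappa_j(t)dt$. In (B3), $\lambda_0>0$ is the true constant hazard.
\begin{itemize}
\item[(B1)] Each $\kappa_j$ is continuous and non-negative, and $s_j=\int_\R\kappa_j(t)dt\in(0,\infty)$.
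\item[(B2)] For some $\alpha>0$, we have $\hat\kappa_j(\omega)\le C(1+|\omega|)^{-1-2\alpha}$ for all $j$, and $\hat\kappa_0(\omega)\ge c(1+|\omega|)^{-1-2\alpha}$.
\item[(B3)] The law $\nu$ has a finite mean, and has a density bounded away from zero near $\lambda_0$.
\end{itemize}
Thus $\kappa_0$ may be any Mat\'ern kernel, and $\alpha=1/2$ is the Ornstein--Uhlenbeck case. The other kernels may be equally smooth or smoother. Every gamma prior satisfies (B3). By (B2), the paths can be taken continuous.

The design enters our results through
\begin{equation}\label{sstar}
s(x)=s_0+\sum_{j=1}^ds_jx_j^2,\qquad s_*=s(x^*)=\min\{s(x):x\in\text{convex hull of }\supp Q\}.
\end{equation}
The minimiser $x^*$ is unique, and $x_0^*=1$ by convention. If $d=0$ or $0\in\supp Q$, then $s_*=\int_\R\kappa_0$.

\section{Main Result}
\textbf{Exponential lifetimes}

\begin{theorem}\label{thm:main}
Assume (B1), (B2) and (B3). Suppose that the $T_i$ are exponential with rate $\lambda_0$ and independent of the $X_i$, and let
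\[
\delta_n=\frac{\log n}{4\sqrt{\lambda_0s_*n}}.
\]
There are non-random hazards $\lambda_n^\circ\le\lambda_0$, with $h(\lambda_n^\circ,\lambda_0)/\delta_n\to1$, which have the following property. For every $\epsilon>0$ there is $a>0$ such that, $\Prob$-almost surely for all large $n$,
\begin{equation}\label{main}
\Pi_n\big(h(\lambda_\theta,\lambda_n^\circ)>\epsilon\delta_n\big)\le e^{-a\log^2n}.
\end{equation}
In particular, $\Pi_n\big(|h(\lambda_\theta,\lambda_0)/\delta_n-1|>\epsilon\big)\to0$ almost surely.
\end{theorem}

\begin{corollary}\label{cor:cover}
In the setting of Theorem \ref{thm:main}, let $\hat f_n=\int f_\theta\,\Pi_n(d\theta)$. Let $\hat r_n$ be the radius of the smallest Hellinger ball around $\hat f_n$ with posterior mass at least $\beta$, for a fixed $\beta\in(0,1)$. Then almost surely
\[
h(\hat f_n,f_0)/\delta_n\to1\qquad\text{and}\qquad\hat r_n/\delta_n\to0.
\]
Hence, for every $M<\infty$, the ball of radius $M\hat r_n$ around $\hat f_n$ almost surely contains $f_0$ for only finitely many $n$.
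\end{corollary}

The next theorem gives the Bayes factor and the location of the parameters.

\begin{theorem}\label{thm:latent}
In the setting of Theorem \ref{thm:main}, the following hold almost surely, for every $\epsilon>0$ and $j\in\{0,\ldots,d\}$:
\begin{itemize}
\item[(i)] $\displaystyle\frac{\log Z_n}{\log^3n}\to-\frac1{24\lambda_0s_*}$,
\item[(ii)] $\Pi_n\big(|\Omega-\lambda_0|>\epsilon\,n^{-1/2}(\log n)^{2\alpha+1}\big)\to0$,
\item[(iii)] $\displaystyle\Pi_n\left(\int_0^1\Big(\frac{\eta_j(y\lambda_0^{-1}\log n)}{\log n}-\frac{s_jx_j^*}{2s_*}(1-y)\Big)^2dy>\epsilon\right)\to0$.
\end{itemize}
\end{theorem}

By (iii), if a covariate is bounded away from zero, then its coefficient diverges, although the covariate has no effect on survival.

\begin{remark}
The usual prior mass condition $\Pi(A_n)\ge e^{-Cn\varepsilon_n^2}$ implies that $\log Z_n\ge-C'n\varepsilon_n^2$ with probability tending to one. By (i), it fails unless $n\varepsilon_n^2$ is at least of order $\log^3n$. It therefore cannot give even the order of $\delta_n$.
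\end{remark}

\noindent\textbf{Other lifetimes}

The acceleration requires both a constant hazard and a ceiling which is free to approach it.

\begin{theorem}\label{thm:converse}
Assume (B1) and (B2). Let the true hazard be $\lambda_*=\Omega_0\sigma(w(t,x))$, where $w\in\HH$ and $\nu(|\Omega-\Omega_0|\le y)\ge cy$ for small $y$. Suppose that $\lambda_*$ is not $dt\,Q(dx)$-almost everywhere equal to a constant belonging to $\supp\nu$. Then, for some $a>0$,
\[
\E\Pi_n\big(h(\lambda_\theta,\lambda_*)\le a\,n^{-\alpha/(2\alpha+1)}\big)\to0.
\]
\end{theorem}

This includes the case where $w=0$ and $\nu$ is the point mass at $2\lambda_0$. So centring the prior exactly at the true exponential law gives a polynomially slower rate than leaving $\Omega$ unknown. The proof follows the method of \cite{Castillo} and is in the appendix.

\subsection*{Overview of proofs}
Multiplying time by $\lambda_0$ replaces $\Omega$ by $\Omega/\lambda_0$ and $s_j$ by $\lambda_0s_j$, and preserves $h$, $Z_n$ and the assumptions. We therefore take $\lambda_0=1$ from now on.

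The following heuristic, for $d=0$, guides the proof. If $\Omega=1$ and $\eta$ is large, the error in the hazard is about $e^{-\eta(t)}$. As about $e^{L-t}$ individuals are at risk at time $t$, the data hardly notice this error once $\eta(t)\ge(L-t)/2$. Raising the process so far costs only order $L^3$ in log prior probability, whereas confining it near zero costs a power of $n$. The prior then pulls the process down with force $\eta(t)/s_0$, and the likelihood pushes it up with force $e^{L-t-2\eta(t)}$. The second quantity is also the squared error weighted by the number at risk. Balancing the two gives a total weighted squared error of $\int_0^L(L-t)\,dt/(2s_0)=L^2/(4s_0)$.

To prove this we must evaluate the posterior to precision $o(L^2)$ in the exponent, below the leading order $L^3$. We do so by shifting the process by the exact solution of a variational problem. Such shifts are familiar from the study of entropic repulsion, see \cite[Bolthausen, Deuschel and Zeitouni (1995)]{BDZ} and \cite[Feldheim, Feldheim and Muirhead (2026)]{FFM}.

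\subsubsection*{The shifted Gaussian process}
Let $\tau=\lceil3L\rceil$ and $\X=[0,\tau]\times[0,1]^d$. Let $m(dt,dx)=ne^{-t}dt\,Q(dx)$ on $\X$. The functional
\[
\mathcal J(w)=\frac12\|w\|^2+\frac12\int e^{-2w(t,x)}\,dm
\]
is continuous and strongly convex on $\HH$, so it has a unique minimiser $w^*$. Put
\[
J=\mathcal J(w^*),\qquad u=e^{-w^*(t,x)},\qquad d\rho=u^2dm,\qquad R=\rho(\X).
\]
Then $J=(\|w^*\|^2+R)/2$, and the first order condition is
\begin{equation}\label{EL}
\langle w^*,w\rangle=\int w(t,x)\,d\rho,\qquad w\in\HH.
\end{equation}
Fix $l>0$ such that $1/l$ is an integer and $\kappa_0\ge\kappa_0(0)/2$ on $[-l,l]$. Divide $\X$ into blocks by cutting time at the multiples of $l$. Call a block $B$ \emph{heavy} if $\rho(B)>L^{1/4}$ and \emph{light} otherwise. Let $\mathcal H$ and $\mathcal L$ be the unions of the heavy and of the light blocks.

\begin{lemma}\label{lem:var}
\begin{itemize}
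\item[(i)] We have $J\sim L^3/(24s_*)$ and $R\sim L^2/(4s_*)$, and for each $j$,
\[
\int_0^L\Big(w_j^*(t)-\frac{s_jx_j^*}{2s_*}(L-t)\Big)^2dt=o(L^3).
\]
\item[(ii)] On $\X$ we have $0\le w^*(t,x)\le CL^{3/2}$. Every block has $\rho(B)\le CL$. On $\mathcal H$ we have $u\le\exp(-cL^{1/4})$.
\item[(iii)] We have $\rho(\mathcal L)\le CL^{5/4}$, and the centred Gaussian variable $\Xi=-\int_{\mathcal L}\xi(t,x)\,d\rho$ has variance at most $CL^{3/2}$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:evidence}
For every $\epsilon>0$, almost surely $Z_n\ge\exp(-J-\epsilon L^2)$ for all large $n$.
\end{lemma}

\subsubsection*{Existence of tests}
For a positive function $z$ on $\X$, extended by the value $1$ outside $\X$, define
\[
\ell(z)=\sum_{i=1}^n\Big\{\log z(T_i,X_i)-\int_0^{T_i}(z(t,X_i)-1)\,dt\Big\}.
\]
We apply $\ell$ to a hazard by first restricting it to $\X$, so that $\E e^{\ell(\lambda_\theta)}=1$. Since $\Prob(\max_{i\le n}T_i>\tau)\le n^{-2}$, almost surely $\ell(\lambda_\theta)$ is the true log-likelihood ratio for all large $n$ and all $\theta$.

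We measure the distance from the ceiling to the true hazard by
\[
\chi=\min(1,|\Omega-1|),\qquad D=\big\lceil(1+n\chi^2)^{1/(2\alpha+1)}\big\rceil.
\]
One can think of $D$ as the number of degrees of freedom of $\eta$ that the data resolve when the ceiling is $\Omega$. Let $K=L^{8\alpha+4}$ and $t_1=\lceil\log K\rceil$. Split $\X$ into an early part $\X_1=\{t\le t_1\}$ and a late part $\X_2=\{t>t_1\}$, and put
\[
\bar\lambda=\min(\lambda_\theta,1+1/\tau),\qquad \Err_k=\int_{\X_k}(\bar\lambda-1)^2dm,\quad k=1,2.
\]
With these choices,
\begin{equation}\label{smallD}
D\le L^4\quad\Longrightarrow\quad \chi=|\Omega-1|,\quad n\chi^2\le K,\quad\bar\lambda=\lambda_\theta,\quad\int_{\X_2}\chi^2dm\le1.
\end{equation}

\begin{lemma}\label{lem:test}
There is $c_1\in(0,1/8]$ such that the following holds for every $\gamma\in(0,1/48]$ and all large $n$. There are an event $G$ with $\Prob(G^c)\le Cn^{-2}$, and functions $V_1,V_2$ of $(\Omega,\xi)$ with values in $[0,\infty]$, such that for $\theta=(\Omega,w^*+\xi)$,
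\[
\E\big[\one_Ge^{\ell(\lambda_\theta)}\big]\le V_1e^{-c_1(\Err_1+D)}\min\Big\{1,\;V_2\,e^{-(1-11\gamma)\Err_2/2}\Big\}.
\]
Moreover, $\EG V_1^4\le(n(1+\Omega))^C$ for every $\Omega$, and $\EG V_2^4\le e^{C_\gamma L}$ whenever $D\le L^4$.
\end{lemma}

Two features of the lemma matter. The coefficient of $\Err_2$ can be taken arbitrarily close to $1/2$, and $c_1$ does not depend on $\gamma$.

\subsubsection*{Concentration around the shift}
Let $\Delta=\int(1-\lambda_\theta-u)^2dm$. Theorems \ref{thm:main} and \ref{thm:latent} are consequences of the following result.

\begin{theorem}\label{thm:core}
For every $\epsilon>0$ there is $a>0$ such that, almost surely for all large $n$,
\[
|\log Z_n+J|\le\epsilon L^2,\qquad\Pi_n(\Delta+D\ge\epsilon L^2)\le e^{-aL^2}.
\]
If $\mathcal F_n$ are non-random sets with $\PG(\xi\in\mathcal F_n)\le e^{-\epsilon L^2}$, then $\Pi_n(\eta-w^*\in\mathcal F_n)\to0$ almost surely.
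\end{theorem}

\begin{proof}
Fix $\gamma\in(0,1/48]$ and take $G$ from Lemma \ref{lem:test}. For a set $B$ of parameters, let $\mathcal I(B)=\E[\one_G\int_Be^{\ell(\lambda_\theta)}d\Pi]$. Write $\eta=w^*+\xi$. By \eqref{EL} and the Cameron--Martin formula,
\begin{equation}\label{CM}
\mathcal I(B)=e^{-J}\int\EG\Big[\one_B\exp\Big\{\int(\tfrac12-\xi)\,d\rho\Big\}\,\E\big[\one_Ge^{\ell(\lambda_\theta)}\big]\Big]\nu(d\Omega).
\end{equation}

\emph{Step 1: localisation.} Let $\mathcal S=\{D\le L^4,\ \sup_\X|\eta(t,x)|\le L^2\}$. We claim that
\begin{equation}\label{local}
\mathcal I(\mathcal S^c)\le e^{-cL^4}.
\end{equation}
We always have $\mathcal I(B)\le\Pi(B)$. By (B3), and by the Gaussian tail of the supremum on each unit interval, the set where $\Omega>e^{L^4}$ or $\sup_\X|\eta|>L^2$ has prior mass at most $e^{-cL^4}$. On the rest of $\mathcal S^c$ we have $D>L^4$ and $\Omega\le e^{L^4}$. The variable $\int\xi\,d\rho$ has variance $\|w^*\|^2\le CL^3$. Hence Lemma \ref{lem:test} and the Cauchy--Schwarz inequality bound the $\EG$-expectation in \eqref{CM} by
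\[
e^{CL^3}(n(1+\Omega))^Ce^{-c_1D}.
\]
This is at most $e^{-cL^4}$, because $D>L^4$ if $\Omega\le2$, and $D\ge n^{1/(2\alpha+1)}$ if $\Omega>2$.

\emph{Step 2: a pointwise bound.} Let $\theta\in\mathcal S$. Then \eqref{smallD} applies, and $|\xi|\le2L^2$ on $\X$. Put $q=1-\lambda_\theta$ and $v=\sigma(-\eta)$, so that $|q-v|\le\chi$. On $\mathcal H$,
\begin{equation}\label{tangent}
u\,(1-\xi-\log M)\le(1+\gamma)\,v/M\qquad\text{for }M\in\{1,K\}.
\end{equation}
Indeed, if $e^{-\eta}\le\gamma$, the left side is at most $ue^{-\xi}/M=e^{-\eta}/M=(1+e^{-\eta})v/M$. Otherwise $v\ge\gamma/2$, while the left side is at most $(1+2L^2)\exp(-cL^{1/4})\le\gamma/(2K)$.

On $\mathcal H\cap\X_2$ we use \eqref{tangent} with $M=1$, and obtain
\begin{align*}
u^2(\tfrac12-\xi)-\tfrac{1-11\gamma}2q^2
&\le-\tfrac12(q-u)^2+\gamma uq+\tfrac{11}2\gamma q^2+2u\chi\\
&\le-\tfrac12(q-u)^2+6\gamma q^2+2\gamma u^2+\chi^2/\gamma\\
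&\le-\tfrac14(q-u)^2+14\gamma u^2+\chi^2/\gamma.
\end{align*}
On $\mathcal H\cap\X_1$ we use $M=K$. Since $2uv/K\le u^2+2(q^2+\chi^2)/K^2$, $2/K^2\le c_1/2$ and $q^2\ge\frac12(q-u)^2-u^2$, we get
\[
u^2(\tfrac12-\xi)-c_1q^2\le-\tfrac{c_1}4(q-u)^2+(2+\log K)u^2+2\chi^2/K^2.
\]
On $\mathcal L$ we keep the term in $\xi$. There we use $(1-11\gamma)/2\ge c_1$ and
\[
\tfrac12u^2-c_1q^2\le-\tfrac{c_1}4(q-u)^2+u^2.
\]
Now integrate these three bounds against $m$. Lemma \ref{lem:var} gives $\rho(\X_1)\le CL\log L$ and $\rho(\mathcal L)\le CL^{5/4}$. Together with \eqref{smallD}, this yields
\begin{equation}\label{pointwise}
\int(\tfrac12-\xi)\,d\rho-c_1\Err_1-\tfrac{1-11\gamma}2\Err_2\le\Xi-\tfrac{c_1}4\Delta+14\gamma R+C_\gamma L^{5/4}.
\end{equation}

\emph{Step 3: conclusion.} Insert Lemma \ref{lem:test} and \eqref{pointwise} in \eqref{CM}. For a set $\mathcal F$ of paths and for $D\le L^4$, H\"older's inequality gives
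\[
\EG[V_1V_2e^\Xi\one_{\mathcal F}]\le e^{C_\gamma L^{3/2}}\PG(\xi\in\mathcal F)^{1/4}.
\]
Hence, for $y\ge0$ and large $n$,
\begin{equation}\label{final}
\mathcal I\big(\mathcal S\cap\{\Delta+D\ge yL^2,\ \xi\in\mathcal F\}\big)\le\exp\big\{-J-\tfrac{c_1}4yL^2+C\gamma L^2\big\}\,\PG(\xi\in\mathcal F)^{1/4},
\end{equation}
where $C$ does not depend on $\gamma$. Choose $\gamma$ with $C\gamma\le c_1\epsilon/16$.

For any non-random sequence $B_n$, Markov's inequality and the Borel--Cantelli lemma show that almost surely, for large $n$, the event $G$ occurs and $Z_n\Pi_n(B_n)\le n^2\mathcal I(B_n)$. Also $Z_n\ge\exp(-J-c_1\epsilon L^2/16)$ by Lemma \ref{lem:evidence}. The three assertions now follow from \eqref{local} and \eqref{final}. For the first take $y=0$, and for the second take $y=\epsilon$, both with $\mathcal F$ the whole space. For the third take $y=0$ and $\mathcal F=\mathcal F_n$.
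\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} and Corollary \ref{cor:cover}]
Let $\lambda_n^\circ=1-u$ on $\mathcal H$, and $\lambda_n^\circ=1$ everywhere else. By Lemma \ref{lem:var}, $\tau\sup_{\mathcal H}u\to0$. So, uniformly in $(t,x)$, we have $\lambda_n^\circ=1+o(1)$ and its survival function is $(1+o(1))e^{-t}$. By \eqref{hell},
\[
nh^2(\lambda_n^\circ,1)=(1+o(1))\frac{\rho(\mathcal H)}4\sim\frac{L^2}{16s_*}=n\delta_n^2.
\]
If $D\le L^4$ then $\Omega\le2$, and Lemma \ref{lem:hell} gives
\[
nh^2(\lambda_\theta,\lambda_n^\circ)\le C\big(\Delta+\rho(\mathcal L)+ne^{-\tau}\big)\le C\Delta+CL^{5/4}.
\]
Thus \eqref{main} follows from Theorem \ref{thm:core}.

The squared Hellinger distance is convex in the density and at most $2$. Therefore $h^2(\hat f_n,\lambda_n^\circ)\le\epsilon^2\delta_n^2+2e^{-aL^2}\le4\epsilon^2\delta_n^2$ eventually. By \eqref{main} we then have $\hat r_n\le3\epsilon\delta_n$ eventually. As $\epsilon$ is arbitrary, the corollary follows.
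\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:latent}]
Part (i) follows from Theorem \ref{thm:core} and Lemma \ref{lem:var}(i). Part (ii) follows from Theorem \ref{thm:core}, since $n\chi^2\le D^{2\alpha+1}$. For (iii), fix $\beta>0$ and let $\mathcal F_n=\{\sup_{[0,\tau]}|\xi(t)|>\beta L\}$. This set has probability at most $C\tau e^{-c\beta^2L^2}$. Hence $\sup_{[0,\tau]}|\eta(t)-w^*(t)|\le\beta L$ with posterior probability tending to one, and Lemma \ref{lem:var}(i) completes the proof.
\end{proof}

\section{Discussion}
Exponential lifetimes are learned almost at the parametric rate under the prior \eqref{model}, but the identity between the mean hazard and $\Omega/2$ is not the reason. What matters is that the constant hazard also appears as the ceiling. The gap between $\Omega$ and the true hazard acts as a hidden amplitude parameter, which the posterior sends to zero.

The bias which defeats the credible balls accumulates over times of order $\log n$. Indeed, any fixed time window has $\rho$-mass $O(\log n)$, out of a total of order $\log^2n$. It is therefore essential that, as in \cite{FT}, lifetimes are observed on the whole half-line. We make no claim about censored data or about credible intervals at a fixed time. Also, the large parameter in our expansions is $\log n$, so the limits may be approached slowly.

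The lower bound in (B2) excludes a squared exponential $\kappa_0$. We use it to show that keeping $\eta_0$ nearly constant is much more expensive than sending it to infinity. For analytic kernels both costs are powers of $\log n$, and we have not determined the outcome. Fixed designs and hyperpriors on the kernels are likewise not covered.

\section{Appendix}
We begin with three estimates for the Gaussian process. For the Mat\'ern process with spectral density $(1+\omega^2)^{-\alpha-1/2}$, the uniform ball of small radius $r$ on $[0,1]$ has probability at least $\exp(-Cr^{-1/\alpha})$, by \cite[Lemma 3]{vdVvZ11}. By (B2) and Anderson's inequality the same bound holds for $\xi$, and Gaussian tails extend it to all $r>0$. Stationarity and \eqref{gci} then give
\begin{equation}\label{smallball}
\PG\big(|\xi(t)|\le r(t)\text{ for all }0\le t<M\big)\ge\exp\Big\{-C\sum_{0\le k<M}r(k)^{-1/\alpha}\Big\}
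\end{equation}
for every positive non-decreasing function $r$ and every $M\in\mathbb N\cup\{\infty\}$.

The next lemma replaces the usual sieve. The use of random codebooks to pass from small balls to quantisation is taken from \cite[Dereich et al.\ (2003)]{DFMS}.

\begin{lemma}\label{lem:code}
Let $M\in\mathbb N$ and $p\ge1$. Let $r$ be continuous, positive and non-decreasing on $[0,M]$, and put $\Sigma=\sum_{0\le k<M}r(k)^{-1/\alpha}$. There are non-random continuous functions $\zeta_1,\zeta_2,\ldots$, with values in $\R^{d+1}$, such that
\[
N(\xi)=\min\{k:|\xi(t)-\zeta_k(t)|\le r(t)\text{ on }[0,M]\}
\]
satisfies $\EG N^p\le e^{C_p(1+\Sigma)}$.
\end{lemma}

\begin{proof}
We may assume that $p$ is an integer. Let $\|w\|_r=\sup_{[0,M]}|w(t)|/r(t)$. By \eqref{smallball}, $\PG(\|\xi\|_r\le y)\ge\exp(-C\Sigma y^{-1/\alpha})$ for all $y>0$. Let
\[
U=\inf\{\|w\|:w\in\HH,\ \|\xi-w\|_r\le1/2\}.
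\]
By \eqref{borell}, $U$ is stochastically smaller than $|Y|+C\sqrt\Sigma$, with $Y$ standard normal. So $\EG e^{U^2/8}\le\sqrt2e^{C\Sigma}$.

First take the $\zeta_k$ to be independent copies of $2\sqrt p\,\xi$, independent of $\xi$. Given $\xi$, the variable $N$ is geometric. By \eqref{shift}, its success probability is at least $\exp\{-U^2/(8p)-C_p\Sigma\}$. Its conditional $p$th moment is therefore at most $p!\exp\{U^2/8+pC_p\Sigma\}$. The claimed bound thus holds on average over $(\zeta_k)$, and hence for some realisation.
\end{proof}

The third estimate rests on local nondeterminism, in the spirit of \cite[Pitt (1978)]{Pitt}.

\begin{lemma}\label{lem:rough}
Let $I$ be an interval of length $|I|\in(0,\infty)$. Let $\mu$ be the product of the uniform law on $I$ with any law on $[0,1]^d$, and let $g$ be any measurable real function. For all $y>0$,
\[
\PG\Big(\mu\{(t,x):|\xi(t,x)-g(t,x)|\le y\}\ge3/4\Big)\le4\exp(-c_Iy^{-1/\alpha}).
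\]
\end{lemma}

\begin{proof}
Independently of $\xi$, draw $x$ from the second marginal of $\mu$, and draw a uniformly shifted grid of $k$ points in $I$ with spacing $|I|/k$. Call a grid point $t$ good if $|\xi(t,x)-g(t,x)|\le y$. On the event in the statement, Markov's inequality shows that at least half of the points are good with conditional probability at least $1/2$.

Now fix the grid, $x$ and $\xi_1,\ldots,\xi_d$. For a grid point $t$, let $\varphi$ be a rescaled smooth bump function with $\varphi(t)=1$ which vanishes at distance $|I|/k$ or more from $t$. By (B2), its squared norm in the RKHS of $\kappa_0$ is $(2\pi)^{-1}\int|\hat\varphi|^2/\hat\kappa_0\le C_Ik^{2\alpha}$. By the reproducing property, the conditional variance of $\xi_0(t)$, given its values at any of the other grid points, is at least the reciprocal of this number. Conditioning successively, any prescribed $k'$ points are all good with probability at most $(C_Iyk^\alpha)^{k'}$.

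Take the largest integer $k$ with $C_Iyk^\alpha\le1/16$. The probability in the statement is at most $2\cdot2^k16^{-k/2}=4\cdot2^{-(k+1)}$, which is trivially true also if $k=0$. Finally, $k+1>(16C_Iy)^{-1/\alpha}$.
\end{proof}

We also need two elementary facts. First, for every $\Omega>0$ there is $y_\Omega\in\R$ with
\begin{equation}\label{link}
|\Omega\sigma(y)-1|\ge\tfrac18\min(1,|\Omega-1|)\min(1,|y-y_\Omega|),\qquad y\in\R.
\end{equation}
For $\Omega\le1$ take $y_\Omega=0$. For $\Omega>1$ take $y_\Omega=-\log(\Omega-1)$, so that
\[
\Omega\sigma(y_\Omega+y)-1=\frac{(\Omega-1)(1-e^{-y})}{1+(\Omega-1)e^{-y}}.
\]
This gives the bound within distance one of $y_\Omega$, and monotonicity gives the rest.

Second, let the lifetimes be standard exponential, and let $a$ and $b$ be bounded measurable functions which vanish outside $\X$. Then
\begin{equation}\label{laplace}
\E\exp\sum_{i=1}^n\Big\{a(T_i,X_i)-\int_0^{T_i}b(t,X_i)dt\Big\}\le\exp\int(e^a-1-b)\,e^{-\int_0^tb(t',x)dt'}\,dm.
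\end{equation}
Indeed, $(1+b)\exp(-t-\int_0^tb)$ integrates to one in $t$. So the expectation for a single observation equals one plus $1/n$ times the integral on the right.

\begin{proof}[Proof of Lemma \ref{lem:hell}]
Fix $x$ and let $A=\int(\lambda-\lambda')^2S'dt$. Let $t^\dagger\le\infty$ be the first time at which $S=4S'$. Since $(\sqrt\lambda-\sqrt{\lambda'})^2\le2(\lambda-\lambda')^2$, times before $t^\dagger$ contribute at most $4A$ to the last integral in \eqref{hell}. If $t^\dagger<\infty$, later times contribute at most $\int_{t^\dagger}^\infty(\lambda+\lambda')\sqrt{SS'}dt=4S'(t^\dagger)$. By the Cauchy--Schwarz inequality and $\lambda'\ge1/2$,
\[
1\le(\log4)^2=\Big(\int_0^{t^\dagger}(\lambda'-\lambda)dt\Big)^2\le A\int_0^{t^\dagger}\frac{dt}{S'(t)}\le\frac{2A}{S'(t^\dagger)}.
\]
So the second contribution is at most $8A$. Now integrate over $x$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:var}]
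(i) Since $\hat\kappa_j\le s_j$, every $w\in\HH$ satisfies $\int w_j^2\le s_j\|w\|^2$. For a bounded, compactly supported function $g$ and $\bar x\in[0,1]^d$, let $W[g,\bar x]\in\HH$ have components $\bar x_j\,\kappa_j*g$. Then
\begin{equation}\label{conv}
\langle W[g,\bar x],w\rangle=\int g(t)w(t,\bar x)dt,\qquad\|W[g,\bar x]\|^2\le s(\bar x)\int g^2.
\end{equation}

For the upper bound on $J$, fix $\beta\in(0,1)$ and let
\[
g_\beta(t)=\frac{1+\beta}{2s_*}\big((1+\beta)L-t\big)\one\{-\beta L\le t\le(1+\beta)L\},\qquad w^\beta=W[g_\beta,x^*].
\]
For $t\in[0,L]$, the function $g_\beta$ is linear on $[t-\beta L,t+\beta L]$. As $\kappa_j$ is even, non-negative and integrable, we have uniformly in such $t$
\begin{equation}\label{profile}
\frac{s_j}{2s_*}(L-t)\le g_\beta(t)\int_{-\beta L}^{\beta L}\kappa_j\le\kappa_j*g_\beta(t)\le s_jg_\beta(t)+o(L).
\end{equation}
The optimality of $x^*$ in \eqref{sstar} gives $\sum_{j=0}^ds_jx_j^*x_j\ge s_*$ for $x\in\supp Q$. Hence $w^\beta(t,x)\ge\max(L-t,0)/2$ for $m$-almost all $(t,x)$, and $\int e^{-2w^\beta}dm\le L+1$. By \eqref{conv},
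\[
J\le\mathcal J(w^\beta)\le(1+C\beta)\frac{L^3}{24s_*}.
\]

For the lower bound, note that $x^*$ is a finite convex combination of points of $\supp Q$. So there are bounded probability densities $\pi$, with respect to $Q$, whose mean $\bar x$ is as close to $x^*$ as we wish. Let $g(t)=(L-t)/(2s_*)$ on $[0,L]$, and zero elsewhere. By \eqref{conv}, every $w\in\HH$ satisfies
\[
\frac12\|w\|^2\ge\iint g(t)\pi(x)w(t,x)\,dt\,Q(dx)-\frac{s(\bar x)}2\int g^2.
\]
For $a\ge0$ and real $y$ we have $ay+\frac12e^{L-t-2y}\ge\frac a2(L-t-\log a)$. Taking $a=g(t)\pi(x)$ and $y=w(t,x)$, we find
\[
J\ge\frac{L^3}{12s_*}-\frac{s(\bar x)L^3}{24s_*^2}-C_\pi L^2\log L.
\]
Letting $\bar x\to x^*$ and $\beta\to0$ after $n\to\infty$ proves that $J\sim L^3/(24s_*)$.

By strong convexity, $\|w^\beta-w^*\|^2\le2(\mathcal J(w^\beta)-J)\le C\beta L^3$. Thus $\int(w_j^\beta-w_j^*)^2\le C\beta L^3$, and \eqref{profile} gives the assertion about $w_j^*$.

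To find $R$, let $\phi=W[s_0^{-1}\one_{[-2L,\tau+L]},0]$. Only its zeroth component is non-zero, and it equals $1+o(1)$ uniformly on $[-L,\tau]$. Also $\|\phi\|^2\le CL$. By \eqref{EL} and \eqref{conv},
\[
(1+o(1))R=\langle w^*,\phi\rangle=\langle w^\beta,\phi\rangle+O(\sqrt\beta L^2)=(1+o(1))\int g_\beta+O(\sqrt\beta L^2).
\]
Since $\int g_\beta=(1+O(\beta))L^2/(4s_*)$ and $\beta$ is arbitrary, $R\sim L^2/(4s_*)$.

(ii) Applying \eqref{EL} to the reproducing kernels gives $w_j^*(t)=\int x'_j\kappa_j(t-t')\rho(dt',dx')\ge0$. Also $w^*(t,x)\le C\|w^*\|\le CL^{3/2}$. On a block $B$ we have $w^*(t,x)\ge w_0^*(t)\ge\kappa_0(0)\rho(B)/2$. This gives the bound for $u$ on $\mathcal H$. It also gives $\rho(B)\le ne^{-\kappa_0(0)\rho(B)}$, whence $\rho(B)\le CL$.

(iii) There are at most $CL$ blocks, so $\rho(\mathcal L)\le CL^{5/4}$. By (B2), the variance of the integral of $\xi_j$ against a finite measure is at most a constant times the same variance for the Mat\'ern process above. The kernel of that process is bounded by $Ce^{-|t|/2}$. Hence the variance of $\Xi$ is at most $C\sum_{B\text{ light}}\rho(B)^2\le CL^{3/2}$.
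\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:evidence}]
Fix $\gamma\in(0,1/2)$ and let
\[
A=\{1\le\Omega\le1+1/n,\ \ |\eta(t)-w^*(t)|\le\gamma\text{ on }[0,\tau]\}.
\]
By (B3), \eqref{shift} and \eqref{smallball}, $\Pi(A)\ge\exp(-\|w^*\|^2/2-C_\gamma L)$.

Let $\theta\in A$ and $\lambda=\lambda_\theta$. Since $w^*\ge0$, we have $1/3\le\lambda\le1+1/n$ on $\X$. The function $\psi(\sigma(y))$ vanishes at $+\infty$ and has derivative $-\sigma(-y)^2$, so it is at most $e^{-2y}/2$. Therefore
\[
\psi(\lambda)\le\psi(\sigma(\eta))+1/n\le e^{2\gamma}u^2/2+1/n.
\]
Comparing second derivatives gives $\lambda^{-\gamma}-1+\gamma(\lambda-1)\le\gamma(1+\gamma)3^\gamma\psi(\lambda)$. Apply \eqref{laplace} with $a=-\gamma\log\lambda$ and $b=-\gamma(\lambda-1)$ on $\X$. The weight $\exp(-\int_0^tb)$ is at most $e^\gamma$, and so
\[
\E e^{-\gamma\ell(\lambda)}\le\exp\{\gamma(1+C\gamma)(R/2+1)\}.
\]
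By Jensen's inequality the same bound holds for $\E(\int e^{\ell(\lambda_\theta)}\Pi(d\theta\mid A))^{-\gamma}$. By Markov's inequality, outside an event of probability at most $2n^{-2}$,
\[
\log Z_n\ge\log\Pi(A)-(1+C\gamma)(R/2+1)-2L/\gamma\ge-J-C\gamma L^2-C_\gamma L.
\]
Take $\gamma$ small and use the Borel--Cantelli lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:test}]
We test against the least favourable hazard of each bracket, as in the robust tests of \cite[Huber (1965)]{Huber}. The union bound is weighted by code length, as in \cite[Barron and Cover (1991)]{BC}.

\emph{Step 1: the event $G$.} Put $\gamma_1=1/22$ and $\gamma_2=\gamma$. Let
\[
r_1(t)=\gamma_1\min(1,D^{-\alpha}e^{t/4})\ \text{ on }[0,t_1],\qquad r_2(t)=\gamma_2\ \text{ on }[0,\tau].
\]
Apply Lemma \ref{lem:code} to $r_k$ with $p=8/\gamma_k$. For $k=1$ this is done once for each positive integer $D$. We obtain codebooks $(\zeta_N)_{N\ge1}$, whose dependence on $k$ and $D$ we suppress, and indices $N_k(\xi)$ with
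\begin{equation}\label{codes}
\EG N_1^{8/\gamma_1}\le e^{C(D+t_1)},\qquad\EG N_2^{8/\gamma_2}\le e^{C_\gamma L}.
\end{equation}
On the null set where an index is infinite we put $V_1=V_2=\infty$.

For $k\in\{1,2\}$ and positive integers $i,D,N$, define $z=z_{k,i,D,N}$ as follows. Outside $\X_k$ it equals $1$. At $(t,x)\in\X_k$ it is the point nearest to $1$ in the closed interval
\begin{equation}\label{bracket}
\Big\{\min(\omega\sigma(y),1+1/\tau):\ \tfrac{i-1}n\le\omega\le\tfrac in,\ \ |y-(w^*+\zeta_N)(t,x)|\le r_k(t)\Big\}.
\end{equation}
This function is bounded away from zero, and $z\le1+1/\tau\le1+\gamma_k$. By Taylor's formula,
\[
\gamma_k(z-1)-(z^{\gamma_k}-1)\ge\frac{\gamma_k(1-\gamma_k)}{2(1+\gamma_k)^2}(z-1)^2.
\]
Apply \eqref{laplace} with $a=\gamma_k\log z$ and $b=\gamma_k(z-1)$. The weight is at least $e^{-\gamma_k}$, so
\[
\E e^{\gamma_k\ell(z)}\le\exp\Big\{-\gamma_k\frac{1-4\gamma_k}2\int(z-1)^2dm\Big\}.
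\]
Let $G$ be the event that, for all $k,i,D,N$,
\[
e^{\ell(z)}\le H_{k,i,D,N}:=(niDN)^{2/\gamma_k}\exp\Big\{-\frac{1-4\gamma_k}2\int(z-1)^2dm\Big\}.
\]
By Markov's inequality, $\Prob(G^c)\le2\sum_{i,D,N}(niDN)^{-2}\le Cn^{-2}$.

\emph{Step 2: a product bound.} Given $\theta=(\Omega,w^*+\xi)$, write $\lambda=\lambda_\theta$. Let $z_k$ and $H_k$ correspond to $i=\lceil n\Omega\rceil$, $D=D(\Omega)$ and $N=N_k(\xi)$. The interval \eqref{bracket} then contains $\bar\lambda$. Hence each $z\in\{1,z_1,z_2,z_1z_2\}$ lies pointwise between $1$ and $\lambda$. With $a=\log(\lambda/z)$ and $b=\lambda-z$ on $\X$, we have
\[
e^a-1-b=(\lambda-z)(1/z-1)\le0,
\]
so \eqref{laplace} gives $\E e^{\ell(\lambda)-\ell(z)}\le1$. Since $\X_1$ and $\X_2$ are disjoint, $\ell(z_1z_2)=\ell(z_1)+\ell(z_2)$. Choosing the best of the four functions $z$, we obtain
\begin{equation}\label{product}
\E[\one_Ge^{\ell(\lambda)}]\le\min(1,H_1)\min(1,H_2).
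\end{equation}

\emph{Step 3: the width of the brackets.} The function $F(y)=\min(\Omega\sigma(y),1+1/\tau)$ satisfies, almost everywhere,
\[
0\le F'\le\min(F,\Omega-F)\le2\chi+|F-1|.
\]
If $|y-\eta(t,x)|\le2r_k(t)$, Gronwall's inequality therefore gives $|F(y)-\bar\lambda|\le3r_k(2\chi+|\bar\lambda-1|)$. Replacing $\Omega$ by $\omega$ in \eqref{bracket} changes $F$ by at most $1/n$. So on $\X_k$,
\[
|z_k-1|\ge(1-3\gamma_k)|\bar\lambda-1|-6\chi r_k-1/n.
\]
For $a,b\ge0$ we have $\max(a-b,0)^2\ge(1-\gamma_k)a^2-b^2/\gamma_k$. It follows that
\begin{equation}\label{Hk}
H_k\le(niDN_k)^{2/\gamma_k}\exp\Big\{-\frac{1-11\gamma_k}2\Err_k+\frac{36}{\gamma_k}\int_{\X_k}(\chi^2r_k^2+n^{-2})dm\Big\}.
\end{equation}
For $k=2$ and $D\le L^4$, the integral is at most $2$ by \eqref{smallD}. In this case we put $V_2=(niDN_2)^{2/\gamma}e^{72/\gamma}$, and otherwise we put $V_2=\infty$. The moment bound for $V_2$ follows from \eqref{codes}.

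For $k=1$, the integral is at most $2n\chi^2D^{-2\alpha}+1\le3D$. Since $D\le n+1$, \eqref{codes} and \eqref{Hk} give
\begin{equation}\label{H1}
H_1\le Ve^{-\Err_1/4},\qquad\EG V^4\le(n(1+\Omega))^Ce^{4C_1D},
\end{equation}
for a function $V$ of $(\Omega,\xi)$ and a constant $C_1$. Neither depends on $\gamma$.

\emph{Step 4: the early part.} Let $A=8(C_1+1)$. We claim that, uniformly in $\Omega$,
\begin{equation}\label{rare}
\PG(\Err_1<AD)\le Ce^{-c_2D}
\end{equation}
for some $c_2>0$. By adjusting $C$, we may suppose that $D$ exceeds any given constant. In particular, $n\chi^2\ge cD^{2\alpha+1}$. Suppose that $\Err_1<AD$. By Markov's inequality, $|\bar\lambda-1|\le\sqrt{4eAD/n}$ on a subset of $[0,1]\times[0,1]^d$ of $dt\,Q(dx)$-measure at least $3/4$. This level is below $1/\tau$, because $D\le2+n^{1/(2\alpha+1)}$. So $\bar\lambda=\lambda$ on that subset, and there \eqref{link} gives
\[
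\min(1,|\eta-y_\Omega|)\le8\sqrt{\frac{4eAD}{n\chi^2}}\le CD^{-\alpha}<1.
\]
Lemma \ref{lem:rough}, with $g=y_\Omega-w^*$, proves \eqref{rare}.

Finally, put
\[
c_1=\min\Big(\frac18,\frac{c_2}{4(A+1)}\Big),\qquad V_1=Ve^{-C_1D}+e^{c_1(A+1)D}\one\{\Err_1<AD\}.
\]
If $\Err_1\ge AD$, then $H_1\le Ve^{-C_1D}e^{-D-\Err_1/8}$. If $\Err_1<AD$, then $1\le e^{c_1(A+1)D}e^{-c_1(\Err_1+D)}$. In both cases $\min(1,H_1)\le V_1e^{-c_1(\Err_1+D)}$. The moment bound for $V_1$ follows from \eqref{H1} and \eqref{rare}, and \eqref{product} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
Let $\varepsilon_n=n^{-\alpha/(2\alpha+1)}$, so that $n\varepsilon_n^2=\varepsilon_n^{-1/\alpha}$. Elements of $\HH$ are bounded, so $\lambda_*\ge4\beta$ for some $\beta>0$, and $f_0\le\Omega_0e^{-4\beta t}$. By \eqref{shift} and \eqref{smallball}, the set
\[
\{|\Omega-\Omega_0|\le\varepsilon_n,\ \ |\eta(t)-w(t)|\le\varepsilon_ne^{\beta t}\text{ for all }t\ge0\}
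\]
has prior mass at least $e^{-Cn\varepsilon_n^2}$. On this set, $|\log(\lambda_\theta/\lambda_*)|$ and $|\lambda_\theta-\lambda_*|$ are at most $C\varepsilon_ne^{\beta t}$, and hence so is $|\log(f_0/f_\theta)|$. The second moment of the log-likelihood ratio is thus at most $C\varepsilon_n^2$. Its mean equals $\iint\psi(\lambda_\theta/\lambda_*)f_0\,dt\,Q(dx)$. This is also at most $C\varepsilon_n^2$, since $\psi(z)\le C\log^2z$ for $z$ bounded above. By Theorem \ref{thm:GvdV}, it is now enough to prove that
\begin{equation}\label{ballmass}
\Pi\big(h(\lambda_\theta,\lambda_*)\le a\varepsilon_n\big)\le4\exp(-ca^{-1/\alpha}n\varepsilon_n^2),
\end{equation}
with $c$ independent of $a$, and then to take $a$ small.

We choose at most two boxes $I\times B$, with $I$ a bounded interval and $Q(B)>0$, so that every $\Omega\in\supp\nu$ satisfies $|\lambda_*-\Omega|\ge c$ throughout one of them. If $\lambda_*$ is constant on $\R^+\times\supp Q$, the box $[0,1]\times\supp Q$ works by hypothesis. Otherwise we take small boxes around two points of $\R^+\times\supp Q$ at which the continuous function $\lambda_*$ has different values.

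Fix $\Omega$ and its box. Apply \eqref{link} with $\Omega/\lambda_*(t,x)$ in place of $\Omega$. This gives a non-random measurable function $g$ such that $|\lambda_\theta-\lambda_*|\ge c\min(1,|\eta-g|)$ on the box, with $c$ independent of $\Omega$.

Let $h_x$ be the Hellinger distance between the two conditional laws given $x$. We claim that
\[
h_x^2\ge c\int_I\min(1,|\lambda_\theta-\lambda_*|)^2dt.
\]
Let $S$ and $S_*$ be the two survival probabilities at the right end of $I$, and note that $S_*\ge c$. If $S\ge S_*/4$, the claim follows from \eqref{hell}, since $\lambda_*$ is bounded. Otherwise $h_x\ge\sqrt{S_*}-\sqrt S\ge c$, and the claim holds again.

Integrate the claim over $x\in B$ and use Markov's inequality. We find that $h(\lambda_\theta,\lambda_*)\le a\varepsilon_n$ forces $|\eta-g|\le Ca\varepsilon_n$ on at least three quarters of the box, measured by $dt\,Q(dx)$. Lemma \ref{lem:rough} and integration over $\Omega$ give \eqref{ballmass}.
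\end{proof}

\end{document}
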